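# Monitoring Dynamic Fairness at Static Rates under Known Population Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed decision-maker changes the population from which its next subjects are drawn. Henzinger, Karimi, Kueffner, and Mallik showed that an expected value can be monitored in such a feedback loop if the effect of each interaction on it is known, and they left general fairness properties open. We settle this question for countable feature spaces, assuming that the effect of each interaction on the feature *distribution* is known. The initial distribution is unknown, and the changes may be arbitrarily large and chosen adaptively.

After $t$ observations, our monitor estimates the current probabilities of all events in a class of VC dimension $d$ with error $O(\sqrt{(d+\log(2/\delta))/t})$ and confidence $1-\delta$. This is the optimal rate for a population that never changes, although shift-corrected averaging fails to converge already for thresholds. For an arbitrary class of $[0,1]$-valued functions, the error is at most $O(\log^3 t)$ times the sum of the static minimax risk and the usual confidence term. We then prove that a bounded property can be monitored under all known changes if and only if it is uniformly continuous with respect to a uniform Glivenko–Cantelli class. Knowing only the changes of the monitored expectations is insufficient, even in VC dimension two. The results are statistical, and the monitors need not be computationally efficient.

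## 1 Introduction

Consider a bank whose loans raise or lower the credit scores of its customers. An observer sees one random applicant at a time and wants to know how unequal the population is now. Old samples describe a population that no longer exists, and the way it has changed depends on those same samples.

Henzinger et al. [13] proposed runtime monitors for this situation. Their monitor is given a *change function*, which says how each interaction moves an expected feature. It subtracts the accumulated change from each sample, averages the results, and adds the change back. This gives error $O(t^{-1/2})$ for the gap between two average scores, whatever the bank's policy. They leave open a procedure for general well-being functions, and they name other classes of properties as an important goal.

Many such properties depend on infinitely many expectations. Two groups with equal average scores may differ greatly below some cutoff. A system may treat two large groups equally and disadvantage one of many overlapping subgroups [15]. In a static population these questions are answered by uniform convergence, which is governed by the VC dimension. Under feedback, uniform convergence of averages is governed by the Littlestone dimension [2, 20], which is infinite even for cutoffs on a line. This suggests that most such properties cannot be monitored.

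We show that this obstacle disappears when the change of the distribution is known, provided that the monitor does more than average. Under that assumption, on a countable feature space, we prove the following.

1. **The static rates are attainable (Theorem 1).** Every class of VC dimension $d$ can be monitored at the rate $\sqrt{d/t}$, with no logarithmic loss. For every class of $[0,1]$-valued functions, the loss relative to the static minimax risk plus $t^{-1/2}$ is at most a factor $O(\log^3t)$.
2. **The method reaches every monitorable property (Theorem 2).** A bounded, possibly nonlinear property can be monitored under all known changes exactly when it is uniformly continuous with respect to a uniform Glivenko–Cantelli class. Some properties that are easy to estimate statically fail this test.
3. **Changes of expectations are not enough (Theorem 3).** If only these are known, some class of VC dimension at most two cannot be monitored at any rate.

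The monitor rests on two ideas. First, the changes reveal the whole population except for the mass that has never moved. That mass is dominated by the initial distribution, so it obeys static uniform convergence. This lets the monitor replace an infinite class by a finite one. Second, the monitor *chains in time*. It spends one block of observations on each scale, from fine to coarse, and chooses each net only after seeing the corresponding block.

Our assumption is stronger than that of [13], which concerns a single expectation. It holds in their coin-toss and lending models, but not in their attention allocation model.

### Related Work

Fairness monitors have been developed for static populations [1] and Markov chains [14], and sequential fairness tests can tolerate drifting means [8]. The closest work is [13]. In the survey of Cano et al. [7], the result for additive dynamics is still the monitor for one conditional mean.

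Rakhlin et al. [20] and Alon et al. [2] characterize uniform convergence of averages for adaptively generated data. Mineiro and Howard [18] give confidence bands for an averaged conditional distribution function, which are always valid but need not shrink. These works do not assume that the changes are known. Guarantees in terms of VC dimension are available for *smoothed* adversaries, whose distributions have bounded density with respect to a fixed measure [5, 6, 12]. We assume no smoothness. However, we analyze the unmoved mass with the coupling and tangent-sequence arguments of that literature.

Covers rebuilt from past data appear in online learning [5, 16]. Bartl and Mendelson [3] use chaining to construct an estimator from independent data. The exponential inequalities that we use are standard [4, 11], and one step of Theorem 2 adapts Maurey's sampling argument [19]. To our knowledge, no earlier result gives vanishing error for all VC classes under known adaptive changes.

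## 2 Problem Setup

### 2.1 The Interaction Model

An individual is an element of a countable set $\mathcal X$, for example a group label together with a vector of rational features. Let $\mathcal P$ be the set of distributions on $\mathcal X$. For a finite signed measure $\mu$, write $\mu f=\sum_x\mu(x)f(x)$ and $\|\mu\|_1=\sum_x|\mu(x)|$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

The population starts at an unknown $P_0\in\mathcal P$. At step $s$, an individual $X_s$ is drawn from $P_{s-1}$, conditionally on the past. The agent then acts and the environment reacts, which completes the observation $o_s$.

**Assumption 1.** For every $s$, we have $P_s=P_{s-1}+\Delta_s\in\mathcal P$, where the signed measure $\Delta_s=\Delta(o_s)$ is revealed to the monitor.

In the lending model with $N$ individuals, moving an applicant from $x$ to $x'$ gives $\Delta_s=(\delta_{x'}-\delta_x)/N$.

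A *process* is any choice of initial distribution, actions, reactions, change function, and policies that satisfies Assumption 1. Policies may be randomized, and they may depend on $P_0$, on the history, and on the monitor's earlier verdicts. The monitor sees $(X_s,\Delta_s)_{s\le t}$, so it knows
$$D_t=\Delta_1+\dots+\Delta_t=P_t-P_0 .$$

### 2.2 Classes of Well-Being Functions

Let $\mathcal F$ be a class of functions $\mathcal X\to[0,1]$, and put $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f|$. We may take $\mathcal F$ to be countable, because a pointwise dense subclass defines the same seminorm. We use four measures of complexity.

- The *static risk* is $\rho_t=\inf_{\hat P}\sup_P\mathbb E\|\hat P-P\|_{\mathcal F}$, where $\hat P\in\mathcal P$ is computed from $t$ independent samples of $P$.
- The class is *uniform Glivenko–Cantelli* (uGC) if $\sup_Q\mathbb E\|\hat Q_n-Q\|_{\mathcal F}\to0$. Here $\hat Q_n$ is the empirical distribution of $n$ independent samples of $Q$.
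- The *entropy* $H(\varepsilon)$ is the supremum, over $\nu\in\mathcal P$, of the logarithm of the size of a subset of $\mathcal F$ whose pairwise $L^2(\nu)$-distances exceed $\varepsilon$.
- The *fat-shattering dimension* $\mathrm{fat}(\gamma)$ is the largest size of a $\gamma$-shattered set $S$. This means that there are levels $r(x)$ such that every sign pattern $z$ on $S$ has some $f_z\in\mathcal F$ with $z(x)(f_z(x)-r(x))\ge\gamma$ on $S$.

We rely on the following published facts.

**(F1)** For $0<\varepsilon\le1$, we have $H(\varepsilon)\le C\,\mathrm{fat}(c\varepsilon)\log(2/\varepsilon)$ [17]. For indicators of VC dimension $d$, we have $H(\varepsilon)\le Cd\log(2/\varepsilon)$ [9].

**(F2)** Estimating a distribution on $k\ge2$ points from $t$ independent samples has minimax $\ell_1$-risk at least $c\min\{1,\sqrt{k/t}\}$. This is a standard application of Assouad's lemma [21].

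**(F3)** Let a process $(Z_g)$ on a finite index set have sub-Gaussian increments for a pseudometric with covering numbers $N(\cdot)$ and diameter $L$. For $q\ge1$, Dudley's inequality [22, Section 8.1] gives
$$\Big\|\max_{g,h}|Z_g-Z_h|\Big\|_{L^q}\le C\Big(\int_0^L\sqrt{\log N(\varepsilon)}\,d\varepsilon+L\sqrt q\Big).$$

### 2.3 The Monitoring Problem

A *fairness property* is any function $\varphi:\mathcal P\to[0,1]$. It is *monitorable* if for every $\varepsilon>0$ there are a time $t$ and a function $\hat\varphi$ of $(X_s,\Delta_s)_{s\le t}$ such that every process satisfies
$$\mathbb P\big(|\hat\varphi-\varphi(P_t)|>\varepsilon\big)\le\varepsilon .$$

**Problem 1.** Determine how accurately $P_t$ can be estimated in $\|\cdot\|_{\mathcal F}$, and which fairness properties are monitorable.

For the first part it suffices to estimate $P_0$, since adding $D_t$ does not change the error.

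## 3 An Estimator for a Class of Well-Being Functions

For a block $B$ of time steps, the estimator of [13] is
$$\hat E_B=\frac1{|B|}\sum_{s\in B}(\delta_{X_s}-D_{s-1}),\qquad\text{so that}\qquad \hat E_B-P_0=\frac1{|B|}\sum_{s\in B}(\delta_{X_s}-P_{s-1}).$$

### 3.1 Warm-Up: A Bisection Puzzle

The usual bisection example (see [20]) shows why averaging fails. Maintain an interval $[l,r)$, initially $[0,1)$, and let the population be uniform on $l$ and the midpoint. If $l$ is drawn, keep the left half of the interval. Otherwise keep the right half.

Let $\theta$ be the left endpoint after $t$ steps, and let $f=\mathbf 1\{x\le\theta\}$. Then $f(X_s)-P_{s-1}f$ equals $1/2$ whenever the left point was drawn, and $0$ otherwise. Hence the error of $\hat E_{\{1,\dots,t\}}$ on $f$ tends to $1/4$.

The agent succeeds by steering the population toward functions on which the past errors happen to be positive. Our estimator limits the choices that remain open to it.

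### 3.2 The Estimator

**The core.** Define, pointwise on $\mathcal X$,
$$R_s=\min_{0\le r\le s}P_r,\qquad K_s=P_0-R_s,\qquad V_s=P_s-R_s .$$
We call $R_s$ the *core*. It is unknown, it decreases with $s$, and it is at most $P_0$. The nonnegative measures $K_s$ and $V_s$ are known, because
$$K_s=\max_{0\le r\le s}(-D_r),\qquad V_s=D_s+K_s .$$

**The blocks.** Fix a depth $m\ge1$ and put $\varepsilon_j=2^{-j}$. Divide an initial part of the time axis into consecutive blocks $B_m,B_{m-1},\dots,B_0$, in this order, with deterministic lengths $n_j$. At the end of $B_j$, the monitor knows
$$\nu_j=\frac1{2n_j}\sum_{s\in B_j}(\delta_{X_s}+V_{s-1}),$$
which is a measure of total mass at most one.

> **Algorithm 1: ChainEstimator**
>
> 1. Set $\mathcal F_{m+1}=\mathcal F$.
> 2. For $j=m,\dots,1$, read the block $B_j$. Choose greedily a maximal subset $\mathcal F_j\subseteq\mathcal F_{j+1}$ whose pairwise $L^2(\nu_j)$-distances exceed $\varepsilon_j$. Let $\pi_j:\mathcal F_{j+1}\to\mathcal F_j$ select a nearest element.
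> 3. Read $B_0$, and let $\pi_0$ send every function to zero.
> 4. For $f\in\mathcal F$, put $f_{m+1}=f$ and $f_j=\pi_jf_{j+1}$. With the *links* $g_j=f_{j+1}-f_j$, set
> $$\hat E(f)=K_{n_m}g_m+\sum_{j=0}^{m-1}\hat E_{B_j}g_j .$$
> 5. From a fixed countable $\ell_1$-dense subset of $\mathcal P$, return a $\hat P$ that minimizes $\sup_f|\hat Pf-\hat E(f)|$ up to $1/t$.

By construction,
$$f=\sum_{j=0}^m g_j,\qquad \nu_jg_j^2\le\varepsilon_j^2,\qquad \log|\mathcal F_j|\le H(\varepsilon_j)\quad(1\le j\le m).$$
Put $\mathrm{err}=\sup_f|\hat E(f)-P_0f|$. Then $\|\hat P-P_0\|_{\mathcal F}\le2\,\mathrm{err}+1/t$, so it suffices to bound the error on each link.

### 3.3 Soundness of the Estimator

The proofs of the two lemmas and the choice of parameters are in Appendix A.

**The core behaves like a static population.** For the analysis, generate the process as follows. Draw independent pairs $(\xi_s,U_s)\sim P_0\otimes\mathrm{Unif}[0,1]$, and put
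$$b_s=\mathbf 1\{U_s\le R_{s-1}(\xi_s)/P_0(\xi_s)\}.$$
If $b_s=1$, set $X_s=\xi_s$. Otherwise draw $X_s$ from the normalization of $V_{s-1}$. This draw and the rest of $o_s$ use fresh randomness. Given the past, the events $\{b_s=1,X_s=x\}$ and $\{b_s=0,X_s=x\}$ have probabilities $R_{s-1}(x)$ and $V_{s-1}(x)$. The process therefore has the correct law.

Let $\mathcal G=\mathcal F\cup\{|f-f'|:f,f'\in\mathcal F\}$, and define
$$\Gamma_j=\sup_{g\in\mathcal G}\Big|\frac1{n_j}\sum_{s\in B_j}\big(b_sg(X_s)-R_{s-1}g\big)\Big|,\qquad J_m=\sum_{j=0}^m\varepsilon_j\sqrt{H(\varepsilon_j)} .$$

**Lemma 1.** For $0\le j\le m$ and $u\ge1$, with probability at least $1-e^{-u}$,
$$\Gamma_j\le C\Big(\varepsilon_m+\frac{J_m+\sqrt u}{\sqrt{n_j}}\Big).$$

**The first link needs no averaging.** The error of $K_{n_m}g_m$ is $|R_{n_m}g_m|$. Since the core decreases,
$$|R_{n_m}g_m|\le\frac1{n_m}\sum_{s\in B_m}R_{s-1}|g_m|\le\frac1{n_m}\sum_{s\in B_m}|g_m(X_s)|+\Gamma_m\le\sqrt2\,\varepsilon_m+\Gamma_m. \tag{1}$$

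**The later links have few candidates and small variance.** For $j<m$, the finite class $\mathcal F_{j+1}$ is fixed before $B_j$ begins, which permits a union bound. The map $\pi_j$ is chosen after $B_j$ ends, so the agent cannot enlarge the variance of the selected links on that block.

**Lemma 2.** Let $j<m$, $u>0$, and $h_j=2H(\varepsilon_{j+1})+u+\log4$. With probability at least $1-e^{-u}$, every link $g_j$ satisfies both
$$|(\hat E_{B_j}-P_0)g_j|\le3\varepsilon_j\sqrt{h_j/n_j}+2h_j/n_j, \tag{2}$$
$$|(\hat E_{B_j}-P_0)g_j|\le2\varepsilon_j\sqrt{h_j/n_j}+2\Gamma_j. \tag{3}$$

Summing these bounds gives the main theorem.

**Theorem 1.** Let $\mathcal X$ be countable, $\mathcal F\subseteq[0,1]^{\mathcal X}$, $t\ge2$, and $\delta\in(0,1)$. There are an estimator $\hat P$ and a deterministic radius $\eta(t,\delta)$ such that every process satisfying Assumption 1 has
$$\mathbb P\big(\|\hat P+D_t-P_t\|_{\mathcal F}\le\eta(t,\delta)\big)\ge1-\delta,$$
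and the following hold.

1. If $d\ge1$ and $H(\varepsilon)\le d\log(2/\varepsilon)$ on $(0,1]$, or if $\mathcal F$ consists of indicators and has VC dimension at most $d$, then
$$\eta(t,\delta)\le C\sqrt{\frac{d+\log(2/\delta)}t}.$$
2. For every class,
$$\eta(t,\delta)\le C(\log t)^3\Big(\rho_t+\sqrt{\frac{\log(2/\delta)}t}\Big).$$
3. If $\mathcal F$ is uGC, then $\eta(t,\delta_t)\to0$ whenever $\log(1/\delta_t)=o(t)$.

Static populations are among the processes, so the order $\sqrt{d/t}$ in part 1 is optimal for VC dimension $2\le d\le t$; see (4) in Appendix A.

To obtain soundness at all times simultaneously, run the estimator at the times $2^k$, $k\ge1$, with failure probabilities $\delta/(2k^2)$. Between these times, keep the latest $\hat P$ and add the current $D_t$. In part 1, this adds a term $O(\log\log t)$ under the square root.

For example, the events "group $g$ and score at most $\theta$" form a VC class. If each of two groups has probability at least $p$, their current score distribution functions can thus be estimated uniformly with error $O(1/(p\sqrt t))$ at constant confidence.

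## 4 The Monitorable Fairness Properties

### 4.1 The Characterization

For a property $\varphi$ and $\alpha\in(0,1]$, define the pseudometric
$$\kappa_\alpha(Q,Q')=\sup_{W\in\mathcal P}\big|\varphi(\alpha Q+(1-\alpha)W)-\varphi(\alpha Q'+(1-\alpha)W)\big|,$$
and put
$$\sigma_n=\sup_{\alpha,Q}\mathbb E\,\kappa_\alpha(\hat Q_n,Q).$$
The condition $\sigma_n\to0$ says that a sample can stand in for a part of the population, even if the rest is chosen after the sample is seen.

**Theorem 2.** Let $\mathcal X$ be countable. Under Assumption 1, the following are equivalent for every $\varphi:\mathcal P\to[0,1]$.

- (a) The property $\varphi$ is monitorable.
- (b) We have $\sigma_n\to0$.
- (c) The property $\varphi$ is uniformly continuous for $\|\cdot\|_{\mathcal F}$, for some uGC class $\mathcal F$.
- (d) For every $\delta\in(0,1)$, some monitor outputs intervals $I_t$ such that $\mathbb P(\forall t:\varphi(P_t)\in I_t)\ge1-\delta$ in every process, and whose widths are bounded by a deterministic sequence tending to zero.

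The implication (c)⇒(d) follows from the time-uniform form of Theorem 1(3). The monitor outputs the smallest closed interval containing
$$\{\varphi(P):P\in\mathcal P,\ \|P-\hat P-D_t\|_{\mathcal F}\le\eta\},$$
or any single point if this set is empty. Uniform continuity makes the widths tend to zero. The implication (d)⇒(a) is immediate.

Appendix B proves (a)⇒(b)⇒(c). The first of these uses only processes with a single, possibly large, change. Hence a property that can be monitored through one change can be monitored through any number of them.

### 4.2 An Example: Pairwise Fairness

Let $h:\mathcal X^2\to\{0,1\}$ be symmetric. In the spirit of individual fairness [10], it might mark pairs who are similar but treated differently. The violation rate
$$\varphi_h(P)=\sum_{x,x'}h(x,x')P(x)P(x')$$
can be estimated statically with error $O(t^{-1/2})$ for every $h$, by averaging over disjoint pairs of samples.

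**Corollary 1.** The property $\varphi_h$ is monitorable if and only if $\mathcal F_h=\{h(v,\cdot):v\in\mathcal X\}$ has finite VC dimension.

*Proof.* By symmetry, $|\varphi_h(P)-\varphi_h(P')|\le2\|P-P'\|_{\mathcal F_h}$, so Theorem 1 gives sufficiency.

Conversely, let $Q$ be uniform on a shattered set of $4n$ points. Given $n$ samples, choose $v$ so that $h(v,\cdot)$ selects exactly the sampled points within this set. Then
$$\varphi_h\Big(\frac{\hat Q_n+\delta_v}2\Big)-\varphi_h\Big(\frac{Q+\delta_v}2\Big)\ge-\frac14+\frac12\cdot\frac34=\frac18 .$$
Thus infinite VC dimension forces $\sigma_n\ge1/8$ for all $n$. ∎

## 5 A Population That Defeats Changes of Expectations

The direct extension of the assumption in [13] would reveal only the numbers $(\Delta_sf)_{f\in\mathcal F}$. These suffice to compute $\hat E_B$ on $\mathcal F$, but they do not suffice for Theorem 1.

**Theorem 3.** There is a class of indicators of VC dimension at most two on a countable set with the following property. For every $t$ and every estimator that sees only $X_s$ and $(\Delta_sf)_{f\in\mathcal F}$ for $s\le t$, some process makes the largest error on $(P_tf)_{f\in\mathcal F}$ at least $1/4$ with probability at least $3/4$.

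*Proof.* Fix $t$, and put $q_s=2^{2^{t+1-s}}$ for $0\le s\le t+1$, so that $q_{s-1}=q_s^2$. Start from a set $S$ of $q_0$ points, which has level $0$. Recursively give each set of level $s-1$ the structure of an affine plane of order $q_s$, and declare its lines to be sets of level $s$.

Perform this construction for every $t$, on disjoint ground sets. Let $\mathcal X$ consist of all these sets and $\emptyset$. For every point $p$, let $f_p(x)=\mathbf 1\{p\in x\}$.

Two members of $\mathcal X$ are nested or share at most one point. Shattering $x_1,x_2,x_3$ would require two points in $x_1\cap x_2$, one in $x_1\setminus x_2$, and one in $x_2\setminus x_1$. So the VC dimension is at most two.

For a hidden point $p\in S$, the process maintains a current set $\ell\ni p$, initially $S$. If $|\ell|=q^2$, the population gives mass $1/(2q)$ to each of the $q+1$ lines of $\ell$ through $p$, and the remaining mass to $\emptyset$. When a line is drawn, it becomes the current set. For every point $p'$,
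$$P_sf_{p'}=\tfrac12\mathbf 1\{p'=p\}+\tfrac1{2q}\mathbf 1\{p'\in\ell\}.$$
The changes of these expectations are therefore determined by the samples.

Choose $p$ uniformly from $S$. The observed samples have the same likelihood for all points of the current set, and likelihood zero for the others. After $t$ steps, the posterior is thus uniform on at least $q_t=4$ points. Estimates with all errors below $1/4$ would identify $p$, which is possible with probability at most $1/4$. The claim follows for some fixed $p$. ∎

## 6 Conclusion and Future Work

When changes of the feature distribution are known, feedback costs a constant factor for VC classes and at most a polylogarithmic factor for general bounded classes. The same estimator monitors every bounded property that can be monitored under all such changes.

Three questions remain open. We do not know whether the factor $\log^3t$ can be replaced by a constant. Our monitor stores nets and the measure $K_s$, so its memory is not constant, and efficient implementations for particular classes would be useful. Finally, we have not studied changes that are known only approximately.

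## A Proofs of the Claims in Section 3

### Proof of Lemma 1

Write $n=n_j$. Take independent copies $(\xi'_s,U'_s)$ of the pairs $(\xi_s,U_s)$. Define $b'_s$ from them in the same way as $b_s$, using the core $R_{s-1}$ of the actual process. Put
$$Z_g=\sum_{s\in B_j}\big(b_sg(\xi_s)-b'_sg(\xi'_s)\big).$$
Given the entire actual process, $b'_sg(\xi'_s)$ has mean $R_{s-1}g$. Jensen's inequality gives, for $q\ge1$,
$$n\|\Gamma_j\|_{L^q}\le\Big\|\sup_{g\in\mathcal G}|Z_g|\Big\|_{L^q}.$$

We may generate the two pairs at step $s$ by drawing $(\xi_s^+,U_s^+)$ and $(\xi_s^-,U_s^-)$ in advance, and letting an independent fair sign decide which one the process uses. Condition on all the pairs drawn in advance. Given the earlier signs and the earlier fresh randomness, $R_{s-1}$ is fixed, and reversing the sign at step $s$ negates the $s$-th summand.

Thus $Z_g-Z_h$ is a sum of martingale differences with the deterministic bounds $|g-h|(\xi_s^+)+|g-h|(\xi_s^-)$. Let $\nu$ be the empirical distribution of the $2n$ points $\xi_s^\pm$, $s\in B_j$. By the Azuma–Hoeffding inequality, $Z$ has sub-Gaussian increments for $2\sqrt n\,\|\cdot\|_{L^2(\nu)}$. Also, deterministically,
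$$|Z_g-Z_h|\le2n\|g-h\|_{L^2(\nu)} .$$

The class $\mathcal G$ is covered by at most $2e^{2H(\varepsilon)}$ balls of radius $2\varepsilon$ in $L^2(\nu)$. Take such a cover for $\varepsilon=\varepsilon_m$, and apply (F3) to its centers together with the zero function. Their entropy integral in $L^2(\nu)$ is at most $C(1+J_m)$. Hence
$$\Big\|\sup_g|Z_g|\Big\|_{L^q}\le C\big(n\varepsilon_m+\sqrt n\,J_m+\sqrt{nq}\big),$$
conditionally and therefore unconditionally. With $q=u$, Markov's inequality gives $\mathbb P(\Gamma_j>e\|\Gamma_j\|_{L^u})\le e^{-u}$. ∎

### Proof of Lemma 2

Write $n,\varepsilon,h$ for $n_j,\varepsilon_j,h_j$, and condition on the past before $B_j$. Every link is a difference of two members of $\mathcal F_{j+1}$, or a member of $\mathcal F_1$ if $j=0$. So there are at most $e^{2H(\varepsilon_{j+1})}$ candidates. Fix a candidate $g$, and note that $|g|\le1$. All sums below run over $s\in B_j$.

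For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. Taking conditional expectations step by step gives, for $|\lambda|\le1/2$,
$$\mathbb E\exp\Big(\lambda\sum\big(g(X_s)-P_{s-1}g\big)-\lambda^2\sum g(X_s)^2\Big)\le1 .$$
Use both signs of $\lambda=\min\{1/2,\varepsilon^{-1}\sqrt{h/n}\}$. Outside an event of probability $2e^{-h}$,
$$n|(\hat E_{B_j}-P_0)g|\le\lambda\sum g(X_s)^2+h/\lambda .$$
If $g$ is selected as a link, then $\sum g(X_s)^2\le2n\varepsilon^2$. The right side is then at most $3\varepsilon\sqrt{nh}+2h$, which proves (2).

For (3), let $Y_s=(1-b_s)g(X_s)$. Its first two conditional moments are $V_{s-1}g$ and $V_{s-1}g^2$. For all real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. Therefore, for every real $\lambda$,
$$\mathbb E\exp\Big(\lambda\sum(Y_s-V_{s-1}g)-\frac{\lambda^2}2\sum(Y_s^2+V_{s-1}g^2)\Big)\le1 .$$
If $g$ is selected, the last sum is at most $2n\nu_jg^2\le2n\varepsilon^2$. Use both signs of $\lambda=\varepsilon^{-1}\sqrt{h/n}$. Outside another event of probability $2e^{-h}$, a selected $g$ satisfies
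$$\Big|\sum(Y_s-V_{s-1}g)\Big|\le2\varepsilon\sqrt{nh}.$$
The rest of $n(\hat E_{B_j}-P_0)g$ is $\sum(b_sg(X_s)-R_{s-1}g)$, which has absolute value at most $2n\Gamma_j$. This proves (3).

The total failure probability is at most $4e^{2H(\varepsilon_{j+1})-h}=e^{-u}$. ∎

### Proof of Theorem 1

Put $u=\log(4/\delta)\ge1$. We give a choice of parameters for each part, and the estimator uses the choice with the smallest radius. The radius $1$ is always valid.

**Part 1.** By (F1), it suffices to treat $H(\varepsilon)\le d\log(2/\varepsilon)$. Let $w=\sqrt{(d+u)/t}$. We may assume $w\le1/16$. Take
$$m=\lceil\log_2(1/w)\rceil,\qquad n_m=\lfloor t/2\rfloor,\qquad n_j=\Big\lfloor\frac t{4(j+1)^2}\Big\rfloor\quad(j<m).$$
The lengths sum to at most $t$. Since $m\ge4$, we have $t\ge4^{m-1}\ge4m^2$, and so $n_j\ge t/(8(j+1)^2)$.

We have $J_m\le C\sqrt d$. By (1) and Lemma 1, the first link contributes at most $Cw$. Apply Lemma 2 to $B_j$ with $u+j$ in place of $u$, so that $h_j/n_j\le C(j+1)^3w^2$. By (2),
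$$\mathrm{err}\le Cw+C\sum_{j<m}\big(2^{-j}(j+1)^{3/2}w+(j+1)^3w^2\big)\le C(w+m^4w^2)\le Cw .$$
The failure probability is at most $e^{-u}(1+\sum_{j\ge0}e^{-j})\le\delta$.

**Part 2.** Let $S$ be $\gamma$-shattered, and let $\mu$ be supported on $S$ with sign pattern $z$. Then $\mu f_z-\mu f_{-z}\ge2\gamma\|\mu\|_1$, so $\|\mu\|_{\mathcal F}\ge\gamma\|\mu\|_1$. For a population supported on $S$, projecting an estimate onto the distributions on $S$ at most doubles its error in $\|\cdot\|_{\mathcal F}$. By (F2),
$$\rho_t\ge c\gamma\min\{1,\sqrt{|S|/t}\}\qquad\text{whenever }|S|\ge2. \tag{4}$$

Let $w=\rho_t+\sqrt{u/t}$, so that $tw^2\ge1$. By (4) and (F1), there is an absolute constant $C_1\ge1$ such that
$$H(\varepsilon)\le Ctw^2\varepsilon^{-2}\log(2/\varepsilon)\qquad\text{for }C_1w\le\varepsilon\le1 .$$
We may assume $C_1w\le1/2$. Let $m$ be the largest integer with $\varepsilon_m\ge C_1w$. Then $1\le m\le\log_2\sqrt t$. Use $m+1$ blocks of length $\lfloor t/(m+1)\rfloor$.

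For $j\le m$ we have $\varepsilon_j\sqrt{H(\varepsilon_j)}\le Cw\sqrt{tm}$, and hence $J_m\le Cw\sqrt t\,m^{3/2}$. Apply both lemmas to all their blocks with $u+m$ in place of $u$. The failure probability is at most $(2m+1)e^{-u-m}\le\delta$. Outside the failure event,
$$\Gamma_j\le Cwm^2\quad(j\le m),\qquad \varepsilon_j\sqrt{h_j/n_j}\le Cwm\quad(j<m).$$
Now (1) and (3) give $\mathrm{err}\le Cwm^3$.

**Part 3.** If $\mathcal F$ is uGC, then $\rho_t\to0$. By (4), $\mathrm{fat}(\gamma)$ is finite for every $\gamma>0$, and by (F1) so is $H(\varepsilon)$ for every $\varepsilon>0$. Fix $m$, and use equal blocks and confidence parameters as in part 2. By (1) and (2), with probability at least $1-\delta$,
$$\mathrm{err}\le C\varepsilon_m+A_m\big(\sqrt{u/t}+u/t\big),$$
where $A_m<\infty$ depends only on $m$ and $\mathcal F$. The minimum of this bound over $m<t$ tends to zero when $u=o(t)$. ∎

## B Proofs of the Claims in Section 4

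### Proof of (a)⇒(b)

Fix $\varepsilon>0$, with $t$ and $\hat\varphi$ as in the definition of monitorability. Fix also $\alpha$, $Q$, $n$, and a point $x_0$. For $\xi\in\mathcal X^n$, let $Q_\xi$ be its empirical distribution. If $\kappa_\alpha(Q_\xi,Q)>2\varepsilon$, choose a distribution $W_\xi$ that witnesses this inequality. Otherwise choose $W_\xi$ arbitrarily.

We compare two experiments. In both, the only nonzero change is $\Delta_t=(1-\alpha)(W_\xi-\delta_{x_0})$.

1. Draw $\xi\sim Q^n$, and start from $\alpha Q_\xi+(1-\alpha)\delta_{x_0}$. Let $\mathbb L$ be the joint law of $(\xi,X_1,\dots,X_t)$.
2. Start from $\alpha Q+(1-\alpha)\delta_{x_0}$. After seeing $X_t$, the agent draws $\xi$ from $\mathbb L(\cdot\mid X_1,\dots,X_t)$, or arbitrarily if this is undefined.

Sampling from $Q_\xi$ amounts to choosing a random coordinate of $\xi$, and some coordinate is chosen twice with probability at most $t^2/n$. Hence the two laws of $(X_1,\dots,X_t)$ are within $t^2/n$ in total variation. The same holds for the joint laws with $\xi$, because the conditional law of $\xi$ is the same.

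In both experiments, $\hat\varphi$ is the same function of $(\xi,X_1,\dots,X_t)$. The first experiment is a mixture of processes, and the second is a process. So with $\mathbb L$-probability at least $1-2\varepsilon-t^2/n$, the estimate $\hat\varphi$ is within $\varepsilon$ of both
$$\varphi(\alpha Q_\xi+(1-\alpha)W_\xi)\qquad\text{and}\qquad\varphi(\alpha Q+(1-\alpha)W_\xi).$$
On this event, $\kappa_\alpha(Q_\xi,Q)\le2\varepsilon$. Therefore $\sigma_n\le4\varepsilon+t^2/n$. ∎

### Proof of (b)⇒(c)

We need two lemmas. Let $\tau(r)=\sup\{|\varphi(P)-\varphi(P')|:\|P-P'\|_1\le r\}$.

**Lemma 3.** Suppose that $\sigma_n\to0$. Then $\tau(r)\to0$ as $r\to0$. Moreover, there is a sequence $\sigma'_M\to0$ with the following property. If $A$ is the average of $M$ independent copies of a finitely valued random distribution with mean $\bar Q$, then $\mathbb E\,\kappa_\alpha(A,\bar Q)\le\sigma'_M$ for every $\alpha$.

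*Proof.* Taking $\alpha=1$ gives $|\varphi(Q)-\mathbb E\varphi(\hat Q_n)|\le\sigma_n$. Coupling the samples of two distributions then gives $\tau(r)\le2\sigma_n+nr$ for every $n$.

For the second claim, let $Z$ be the empirical distribution of $n$ conditionally independent samples of $A$. Then $\mathbb E\,\kappa_\alpha(Z,A)\le\sigma_n$. Unless one of the $M$ copies is used twice, the samples are distributed as independent samples of $\bar Q$. Hence $\mathbb E\,\kappa_\alpha(Z,\bar Q)\le\sigma_n+n^2/M$. By the triangle inequality, we may take $\sigma'_M=\inf_n(2\sigma_n+n^2/M)$. ∎

The next lemma moves between two populations by small exchanges, without ever creating negative mass.

**Lemma 4.** Let $P,P',Q_i,Q'_i\in\mathcal P$ satisfy
$$P'-P=\mu+\sum_{i=1}^Ia_i(Q'_i-Q_i),\qquad a_i\ge0 .$$
Let $\alpha_i>0$, and suppose that $b=\|\mu\|_1/2+\sum_i\alpha_i\le1$. Then
$$|\varphi(P)-\varphi(P')|\le2\tau(2b)+\sum_i\frac{a_i}{\alpha_i}\kappa_{\alpha_i}(Q_i,Q'_i).$$

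*Proof.* The measure $\mu$ has total mass zero, so its positive part $\mu^+$ has mass $\|\mu\|_1/2$. For a vector $k$ of nonnegative integers, consider the following signed measure of total mass one:
$$T(k)=(1-b)P+\mu^++\sum_i\alpha_iQ'_i+\sum_ik_i\alpha_i(Q'_i-Q_i).$$
For $\lambda\in[0,1]$, put $r_i=\lambda(1-b)a_i-k_i\alpha_i$. Then
$$T(k)=(1-b)\big((1-\lambda)P+\lambda P'\big)+\big(\mu^+-\lambda(1-b)\mu\big)+\sum_i\big((\alpha_i-r_i)Q'_i+r_iQ_i\big).$$
If every $r_i$ lies in $[0,\alpha_i]$, all three terms are nonnegative, and so $T(k)\in\mathcal P$.

Start at $k=0$ and increase $\lambda$ from $0$ to $1$. Whenever some $r_i$ reaches $\alpha_i$, increment $k_i$, treating ties one at a time. Just before the increment we have $T(k)\ge\alpha_iQ_i$, and the increment replaces $\alpha_iQ_i$ by $\alpha_iQ'_i$. It therefore changes $\varphi$ by at most $\kappa_{\alpha_i}(Q_i,Q'_i)$. The index $i$ is incremented at most $a_i/\alpha_i$ times.

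The first measure on this path dominates $(1-b)P$, and the last dominates $(1-b)P'$. They are thus within $2b$ of $P$ and $P'$, respectively, in $\ell_1$. ∎

**Constructing the class.** Fix $\varepsilon>0$. By Lemma 3, choose $\gamma\in(0,1/2]$ with $\tau(4\gamma)\le\varepsilon$. For each integer $k\ge1$, put
$$\alpha_k=\gamma2^{-k}/3,\qquad \zeta_k=\varepsilon2^{-k}/k .$$
Choose $M_k$ with $\sigma'_{M_k}\le\alpha_k\zeta_k$, and let $\beta_k=\alpha_k/M_k$. Define
$$N_k=\{(Q,Q')\in\mathcal P^2:\kappa_{\beta_k}(Q,Q')\le\beta_k\zeta_k\},$$
$$\mathcal H_\varepsilon=\big\{f:\mathcal X\to[-1,1]\ :\ |Qf-Q'f|\le\gamma/k\text{ for all }k\text{ and all }(Q,Q')\in N_k\big\}.$$

By Markov's inequality, $(\hat Q_n,Q)\notin N_k$ with probability at most $\sigma_n/(\beta_k\zeta_k)$. Hence, for every $k$,
$$\sup_Q\mathbb E\|\hat Q_n-Q\|_{\mathcal H_\varepsilon}\le\frac\gamma k+\frac{2\sigma_n}{\beta_k\zeta_k}.$$
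So $\mathcal H_\varepsilon$ is uGC.

**Proving continuity.** We claim that
$$\|P-P'\|_{\mathcal H_\varepsilon}\le\gamma\quad\Longrightarrow\quad|\varphi(P)-\varphi(P')|\le5\varepsilon. \tag{5}$$

In $\ell_1(\mathcal X)$, take the convex hull of the ball of radius $\gamma$ and all measures $k(Q'-Q)$ with $(Q,Q')\in N_k$. This set is symmetric, and its polar in $\ell_\infty(\mathcal X)$ is $\gamma^{-1}\mathcal H_\varepsilon$. By the bipolar theorem, the hypothesis of (5) places $P'-P$ in its norm closure. Consequently,
$$P'-P=\mu+\sum_{k\le k_0}a_k(\bar Q'_k-\bar Q_k),\qquad\|\mu\|_1\le2\gamma,\qquad0\le a_k\le k,$$
where each $(\bar Q_k,\bar Q'_k)$ is a finite convex combination of pairs in $N_k$.

Sample $M_k$ pairs $(Q_{k,i},Q'_{k,i})$ independently according to this combination, and let $(A_k,A'_k)$ be their average. By Lemma 3, some outcome satisfies
$$\kappa_{\alpha_k}(A_k,\bar Q_k)+\kappa_{\alpha_k}(A'_k,\bar Q'_k)\le2\alpha_k\zeta_k .$$
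Fix that outcome, and write
$$\bar Q'_k-\bar Q_k=(\bar Q'_k-A'_k)+\frac1{M_k}\sum_{i=1}^{M_k}(Q'_{k,i}-Q_{k,i})+(A_k-\bar Q_k).$$

Apply Lemma 4 with step size $\alpha_k$ for each of the two outer differences, and step size $\beta_k$ for each of the $M_k$ inner differences. The step sizes belonging to $k$ sum to $\gamma2^{-k}$, so $b\le2\gamma\le1$. Their contribution to the bound is at most $3a_k\zeta_k\le3\varepsilon2^{-k}$. The total is at most $2\tau(4\gamma)+3\varepsilon\le5\varepsilon$, which proves (5).

**Combining the scales.** Let
$$\mathcal F=\Big\{\frac12+\frac f{2i}\ :\ i\ge1,\ f\in\mathcal H_{1/i}\Big\}\subseteq[0,1]^{\mathcal X}.$$
For distributions $Q,Q'$ and every $I$,
$$\|Q-Q'\|_{\mathcal F}=\sup_i\frac{\|Q-Q'\|_{\mathcal H_{1/i}}}{2i}\le\sum_{i\le I}\|Q-Q'\|_{\mathcal H_{1/i}}+\frac1I .$$
The inequality shows that $\mathcal F$ is uGC. The equality, together with (5), shows that $\varphi$ is uniformly continuous for $\|\cdot\|_{\mathcal F}$. ∎
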